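\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\Lb}{\bar{L}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Var}{Var}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Near-Optimal Horizon Dependence for Episodic\\ Reinforcement Learning in Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
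\maketitle

\begin{abstract}
We give a model-free algorithm with adaptive discretization for reinforcement learning over $K$ episodes of $H$ steps, on a state-action space of covering dimension $d$. If the optimal $Q$-function is $L$-Lipschitz with $1\le L\le H$, the leading term of its regret is $\tilde O(H^{1+1/(d+2)}(LK)^{(d+1)/(d+2)})$. The bound of Sinclair, Banerjee and Yu for this model is $\tilde O(H^{5/2}K^{(d+1)/(d+2)})$. If the transitions are Lipschitz as well, a variance-reduced variant has leading term $\tilde O(H(LK)^{(d+1)/(d+2)})$, and we prove a lower bound of the same order. This determines the minimax rate for Lipschitz dynamics up to logarithms. For arbitrary dynamics it determines the rate up to a further factor $H^{1/(d+2)}$. Both upper bounds also hold with $d$ replaced by an instance-dependent dimension that counts only near-optimal trajectories and can be strictly smaller than the zooming dimension.
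\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Many control problems have too many states and actions to be learned one pair at a time. When nearby pairs have similar values, an agent can group them into cells and refine the cells as data arrive. Sinclair, Banerjee and Yu~\cite{SBY19} analyzed $Q$-learning of this kind. Assuming only that the optimal $Q$-function is Lipschitz, their main theorem bounds the regret by $\tilde O(H^{5/2}K^{(d+1)/(d+2)})$.

The exponent of $K$ is optimal in the worst case, already for bandits. The dependence on the horizon has remained open, since the known lower bound is only linear in $H$~\cite{SBY23}. This gap matters more in a metric space than in a finite one. Converting regret into a number of episodes raises the horizon factor to the power $d+2$, so the two bounds on the learning time are $H^{3(d+2)/2}$ apart. We therefore ask:
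\begin{center}
\textit{How does the cost of learning in a metric space grow with the horizon?}
\end{center}

Tabular methods do not answer this directly. Two pairs in one cell may have nearly equal optimal values and entirely different transitions, so the cells need not form a Markov decision process. Even when the transitions are smooth, the known methods that estimate them lose in the exponent of $K$ as the state dimension grows.

\subsection{Our Contributions}

We design one algorithm with two update rules. The statements below are for $1\le L\le H$ and omit terms of lower order in $K$. Section~\ref{sec:results} covers every $L\ge1$.

Under the Lipschitz assumption of~\cite{SBY19}, and for arbitrary initial states, the \emph{basic} rule achieves
\[
R(K)=\tilde O\Big(H^{1+\frac1{d+2}}(LK)^{\frac{d+1}{d+2}}\Big).
\]
If the transition kernel is also Lipschitz, in total variation or in Wasserstein distance, the \emph{variance-reduced} rule achieves
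\[
R(K)=\tilde O\Big(H(LK)^{\frac{d+1}{d+2}}\Big).
\]
We show that every algorithm has regret $\Omega(H(LK)^{(d+1)/(d+2)})$ on some instance with a Lipschitz kernel. The second bound is thus optimal in $H$, $L$ and $K$ simultaneously, up to logarithms. The first is within $H^{1/(d+2)}$ of optimal, and we do not close that last gap.

The algorithm also adapts to the instance. Its regret depends only on the cells that contain a near-optimal action \emph{and} lie on a near-optimal trajectory. On some instances this gives regret $\tilde O(\sqrt K)$ although the zooming dimension is as large as the dimension of the state space.

\subsection{Related Work}

Table~\ref{tab} lists the closest results. We discuss them together with the sources of the techniques we use.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
Result & Lipschitz assumption & Factor in $H$ & Exponent of $K$\\ \hline
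\cite{SS19,SBY19,TTB20,SBY23} & $Q^\star$ & $H^{5/2}$ & $\frac{d+1}{d+2}$\\
\cite{DVZ19} on a tuned net & $Q^\star$ & $H^{1+3/(d+2)}$ & $\frac{d+1}{d+2}$\\
Theorem~\ref{thm:main}(a) & $Q^\star$ & $H^{1+1/(d+2)}$ & $\frac{d+1}{d+2}$\\ \hline
\cite{LLW26} & rewards and kernel & $H^{1+1/(d+2)}$ & $\frac{d+d_\cS}{d+d_\cS+1}$\\
Theorem~\ref{thm:main}(b) & $Q^\star$ and kernel & $H$ & $\frac{d+1}{d+2}$\\ \hline
Lower bound (Theorem~\ref{thm:lower}) & $Q^\star$ and kernel & $H$ & $\frac{d+1}{d+2}$
\end{tabular}
\caption{Leading terms of the worst-case regret for fixed Lipschitz constants. Here $d_\cS\ge1$ is the dimension of the state space.}
\label{tab}
\end{table}

\smallskip
\textbf{Model-based.} For Lipschitz dynamics, regret bounds have been obtained by kernel smoothing~\cite{DMPKV21} and by adaptive partitions~\cite{SWJBY20,SBY23}. The best horizon dependence we know of is due to Long, Li and Wu~\cite{LLW26}, who use a Bernstein bonus. All of these bounds pay for the dimension of the state space a second time in the exponent of $K$.

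\smallskip
\textbf{Model-free.} The analyses in~\cite{SS19,SBY19,TTB20} extend the tabular argument of Jin et al.~\cite{JABJ18}, in which each sample receives total weight $1+1/H$. We use the same accounting. Dong, Van Roy and Zhou~\cite{DVZ19} prove regret $\tilde O(\sqrt{H^5MK}+\eps HK)$ for $M$ fixed cells on which $Q^\star$ varies by at most $\eps$. Optimizing the mesh in their bound gives the second row of Table~\ref{tab}.

We also borrow three tabular ideas. Updating in rounds of fixed length goes back to delayed $Q$-learning~\cite{SLWLL06}. A bonus inversely proportional to the sample size, analyzed through a quadratic correction of the optimal value, is the quasi-optimism of Lee and Oh~\cite{LO25}. Reference functions come from variance-reduced dynamic programming~\cite{SWWY18,Wai19} and were used for exploration by Zhang, Zhou and Ji~\cite{ZZJ20}. Our quadratic correction is Lipschitz, and it is centered so that the span of the values controls the variance, as in average-reward problems~\cite{ZC24}. Our references are damped and refreshed separately in each cell, so they never have to be certified as accurate.

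\smallskip
\textbf{Adaptive Partitioning.} Zooming and indices built from Lipschitz envelopes originate in the bandit literature~\cite{KSU19,Sli14}. Such indices were used in reinforcement learning in~\cite{TTB20,DMPKV21}. Cao and Krishnamurthy~\cite{CK20} replaced $d$ by the zooming dimension $d_z$, using the clipping method of~\cite{SJ19}. Their corrected version points out that samples inherited by several children are counted too often. It repairs this with a buffering period and obtains $\tilde O(H^{5/2+1/(2d_z+4)}K^{(d_z+1)/(d_z+2)})$. The bound in~\cite{SBY23} is $\tilde O(H^{5/2}K^{(d_z+1)/(d_z+2)})$. Our training period is a form of this buffering. In place of clipping we use a self-bounding argument, as in~\cite{ZS21}. Measuring suboptimality along whole trajectories follows the tabular return gaps of Dann et al.~\cite{DMMZ21}.

\subsection{Outline of the paper}

We set up the model in Section~\ref{sec:prelim} and describe the algorithm in Section~\ref{sec:alg}. Section~\ref{sec:results} states the guarantees, Section~\ref{sec:sketch} outlines the argument, and Section~\ref{sec:disc} discusses its limits. The appendices contain complete proofs.

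\section{Preliminaries}\label{sec:prelim}

An agent interacts with a Markov decision process (MDP) for $K$ episodes of $H$ steps. The state space is $\cS$, the action space is $\cA$, and we write $z=(x,a)\in\cZ=\cS\times\cA$. Playing $z$ at step $h$ produces a reward in $[0,1]$ with mean $r_h(z)$ and a next state with law $P_h(\cdot\mid z)$. Rewards may be deterministic, as in~\cite{SBY19}, or random. We write $P_hf(z)=\int f\,dP_h(\cdot\mid z)$.

In episode $k$ the agent commits to a policy $\pi^k$ and starts from a state $x_1^k$, which an adversary may choose based on the past. We denote the resulting pairs and rewards by $z_h^k=(x_h^k,a_h^k)$ and $r_h^k$. As usual, we assume that the functions and policies involved are measurable and that maxima over actions are attained.

\subsection{Bellman Equations}

Let $V_h^\pi(x)$ be the expected reward of policy $\pi$ from state $x$ over steps $h,\dots,H$. The optimal values satisfy
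\[
Q_h^\star=r_h+P_hV_{h+1}^\star,\qquad V_h^\star(x)=\max_aQ_h^\star(x,a),\qquad V_{H+1}^\star=0 .
\]
The regret is $R(K)=\sum_{k=1}^K(V_1^\star-V_1^{\pi^k})(x_1^k)$. The \emph{gap} of a pair is $\Delta_h(x,a)=V_h^\star(x)-Q_h^\star(x,a)$. Telescoping the Bellman equations along a trajectory gives
\begin{equation}\label{eq:gaps}
(V_1^\star-V_1^\pi)(x_1)=\E^\pi\Big[\sum_{h=1}^H\Delta_h(z_h)\Bigm| x_1\Big].
\end{equation}

\subsection{Packing and Covering}

Let $\cD$ be a metric on $\cZ$. A \emph{$\rho$-packing} is a set of points at pairwise distance at least $\rho$. The \emph{covering number} $N_\rho$ is the least number of sets of diameter less than $\rho$ that cover $\cZ$. Every $\rho$-packing has at most $N_\rho$ points. For $c\ge1$, the \emph{covering dimension with parameter $c$} is the least $d\ge0$ such that $N_\rho\le c\rho^{-d}$ for all $\rho\in(0,1]$.

We compare states by $\cD_\cS(x,x')=\sup_a\cD((x,a),(x',a))$. If $f$ is Lipschitz on $\cZ$, then $\max_af(\cdot,a)$ is Lipschitz for $\cD_\cS$ with the same constant.

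\subsection{Assumptions}

The first two assumptions are those of~\cite{SBY19}, with the metric rescaled. They are in force throughout.

\begin{assumption}\label{as:space}
The metric is known to the agent, $\cZ$ has diameter at most $1$, and its covering numbers are finite.
\end{assumption}

\begin{assumption}\label{as:lip}
Each $Q_h^\star$ is $L$-Lipschitz, for a known $L\ge1$.
\end{assumption}

The values of $Q_h^\star$ then lie in an interval of length
\[
\Lb=\min\{L,H\}.
\]
The third assumption is needed only for the variance-reduced rule.

\begin{assumption}\label{as:dyn}
For a known $\kappa\ge1$, the function $P_hf$ is $\kappa L$-Lipschitz for every $h$ and every $L$-Lipschitz $f:\cS\to[0,H]$.
\end{assumption}

Each of the two sufficient conditions for Assumption~\ref{as:lip} given in~\cite{SBY19} also implies Assumption~\ref{as:dyn}. If the kernel is $L_1$-Lipschitz in total variation, then $P_hf$ is $\Lb L_1$-Lipschitz, because $f$ oscillates by at most $\Lb$. So $\kappa=\max\{1,\Lb L_1/L\}$ works, and this equals $1$ for the constant $L\ge2L_1H$ used there. If the kernel is $L_2$-Lipschitz in the Wasserstein distance of a metric that dominates $\cD_\cS$, then $\kappa=\max\{1,L_2\}$ works.

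\section{Algorithm}\label{sec:alg}

The algorithm takes $K$ and a confidence level $\delta\in(0,1)$ as inputs. It does not need to know any dimension. Put $\iota=\log(28HK/\delta)$. To treat the two rules together, set
\[
\chi=H\text{ and }\kappa=1\text{ for the basic rule},\qquad \chi=1\text{ for the variance-reduced rule}.
\]

\textbf{Cells.} Level $i\ge0$ has accuracy $\eps_i=H2^{-i}$ and radius $\rho_i=\eps_i/(\kappa L)$. For each $i\ge1$, fix a maximal $\rho_i$-packing of $\cZ$ and assign every point to a nearest member, breaking ties in a fixed order. This partitions $\cZ$ into \emph{cells} of level $i$. A cell $B$ lies within distance $\rho_i$ of its center $u_B$. We write $B_i(z)$ for the cell of level $i$ containing $z$. The partitions need not be nested. Each step $h$ has its own copy of every cell.

\textbf{Phases.} The algorithm runs in phases with budgets $W=4H^2\iota,\,8H^2\iota,\,16H^2\iota,\dots$, and discards all data between phases. A phase with budget $W$ uses the parameters
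\begin{equation}\label{eq:params}
\lambda=\min\Big\{\frac{W}{4\Lb HK},\frac1{3H}\Big\},\qquad
\beta=\frac{5\chi\iota}{H\lambda}+\frac{8H^2\iota}{\chi},\qquad
s_i=\Big\lceil\frac{\beta}{\eps_i}\Big\rceil .
\end{equation}
It starts with all cells \emph{inactive} and with index functions $\bQ_h\equiv H$ on $\cZ$. Let $\bQ_h^k$ be the index at the start of episode $k$. Let $\bV_h^k(x)=\max_a\bQ_h^k(x,a)$ and $\bV_{H+1}^k=0$. Three rules govern the phase.

\begin{itemize}
\item \textbf{Selection rule.} At step $h$ of episode $k$, play an action that maximizes $\bQ_h^k(x_h^k,\cdot)$.

\item \textbf{Refine the partition.} Let $i\ge0$ be the least integer for which $B_{i+1}(z_h^k)$ is inactive. We say that the episode \emph{trains} $B_{i+1}(z_h^k)$ and, if $i\ge1$, that it is \emph{served} by $B_i(z_h^k)$. The \emph{cost} of the step is $\eps_h^k=\eps_i$.

The \emph{stream} of a cell is the list of episodes that train it or are served by it. For a cell of level $i$, the stream is cut into \emph{rounds} of $s_i$ episodes, and the rounds are grouped into \emph{blocks} of $H$ rounds. The cell becomes active when its second block is complete. So its first two blocks consist of training episodes, and the rest of its stream consists of served episodes. The \emph{reference} of a block is the function $\bV_{h+1}^l$, where $l$ is the first episode of the block.

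\item \textbf{Update parameters.} Suppose that a cell $B$ of level $i$ at step $h$ completes its round $t\ge2H$. Let $I$ be its second block if $t=2H$, and its round $t$ otherwise. Let $J$ be its last complete block, which is block $\lfloor t/H\rfloor$, and let $F$ be the reference of $J$. Write $\avg_T$ for the average over $l\in T$. The basic rule computes
\begin{equation}\label{eq:basic}
\hat q=\avg_I\big[r_h^l+\bV_{h+1}^l(x_{h+1}^l)\big],
\end{equation}
and the variance-reduced rule computes
\begin{equation}\label{eq:vr}
\hat q=\avg_J\big[r_h^l+F(x_{h+1}^l)\big]-\Big(1-\frac1{2H}\Big)\avg_I\big[(F-\bV_{h+1}^l)(x_{h+1}^l)\big].
\end{equation}
In both cases the index is lowered, for all $z\in\cZ$, by
\begin{equation}\label{eq:cone}
\bQ_h(z)\leftarrow\min\big\{\bQ_h(z),\ \hat q+15\eps_i+2L\,\cD(z,u_B)\big\}.
\end{equation}
\end{itemize}
Within a phase, $\bQ_h^k$ and $\bV_h^k$ are $2L$-Lipschitz, at most $H$, and nonincreasing in $k$. Algorithm~\ref{alg} gives the order of operations.

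\begin{algorithm}[t]
\caption{Budgeted Adaptive $Q$-Learning}\label{alg}
\begin{algorithmic}[1]
\State Start a phase with budget $W=4H^2\iota$
\For{$k=1,\dots,K$}
  \State Receive $x_1^k$ and play the whole episode by the selection rule
  \For{$h=1,\dots,H$}
    \State Append $k$ to the streams of the cell it trains and of the cell that serves it, if any
    \For{each of these cells that has just completed a round $t\ge2H$}
      \State Mark the cell active, compute $\hat q$ by \eqref{eq:basic} or \eqref{eq:vr}, and apply \eqref{eq:cone}
    \EndFor
  \EndFor
  \If{the total cost of the steps in this phase exceeds $W$}
    \State Start a new phase with budget $2W$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Performance Guarantees}\label{sec:results}

We state a worst-case bound, the instance-specific bound from which it follows, a consequence for policy identification, and a lower bound. The symbol $\lesssim$ hides only an absolute constant.

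\subsection{Worst-Case Regret Guarantees}

\begin{theorem}\label{thm:main}
Let $\cZ$ have covering dimension $d$ with parameter $c$. For any choice of initial states, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{as:space} and~\ref{as:lip}, Algorithm~\ref{alg} with the basic rule has
\[
R(K)\lesssim\iota^2H\Big[(cH\Lb)^{\frac1{d+2}}L^{\frac d{d+2}}K^{\frac{d+1}{d+2}}+(cH^2)^{\frac1{d+1}}(LK)^{\frac d{d+1}}\Big].
\]
\item[(b)] Under Assumptions~\ref{as:space}--\ref{as:dyn}, Algorithm~\ref{alg} with the variance-reduced rule has
\[
R(K)\lesssim\iota^2H\Big[(c\Lb)^{\frac1{d+2}}(\kappa L)^{\frac d{d+2}}K^{\frac{d+1}{d+2}}+(cH^3)^{\frac1{d+1}}(\kappa LK)^{\frac d{d+1}}\Big].
\]
\end{enumerate}
\end{theorem}

To compare with~\cite{SBY19}, put $\tau=(c/K)^{1/(d+2)}$ and ignore logarithms. Their bound is $HK(H^{3/2}+L)\tau$. Both terms in (a) are at most $HK\max\{H,L\}\tau$ whenever this is below the trivial bound $HK$. So (a) is at least as strong for all values of the parameters.

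For a finite MDP with $S$ states and $A$ actions, take the discrete metric, $d=0$, $c=SA$, $L=H$ and $\kappa=1$. Then (b) becomes $\tilde O(\sqrt{H^3SAK}+H^4SA)$, whose leading term is the known optimal tabular rate.

\subsection{Instance-Specific Regret Guarantees}

Let $\cT\subseteq\cZ^H$ be any fixed set that almost surely contains every trajectory played. It may encode the possible initial states and the supports of the transitions, and the agent does not need to know it. The least total gap of a trajectory through $z$ is
\[
\Gamma_h(z)=\inf\Big\{\sum_{h'=1}^H\Delta_{h'}(z_{h'}):(z_1,\dots,z_H)\in\cT,\ z_h=z\Big\},
\]
with $\inf\emptyset=\infty$. With the absolute constant $c_1=320e^5$, define the near-optimal sets
\[
Z_h(\eps)=\{z:\Delta_h(z)\le c_1\eps\ \text{ and }\ \Gamma_h(z)\le c_1H\eps\}.
\]
Let $N_{h,i}$ be the number of cells of level $i$ that meet $Z_h(\eps_i)$, and let $M_j=1+\sum_{h=1}^H\sum_{i=1}^jN_{h,i}$.

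\begin{theorem}\label{thm:inst}
Run either rule under its assumptions in Theorem~\ref{thm:main}. With probability at least $1-\delta$,
\begin{equation}\label{eq:inst}
R(K)\lesssim\inf_{j\ge0}\Big\{HK\eps_j+\sqrt{\chi\Lb HK\iota M_j}+\frac{H^3\iota M_j}{\chi}\Big\}.
\end{equation}
Consequently, the bounds of Theorem~\ref{thm:main} hold for any $c\ge1$ and $d\ge0$ such that $N_{h,i}\le c\max\{1,\rho_i^{-d}\}$ for all $h$ and $i$.
\end{theorem}

The zooming dimension of~\cite{CK20} counts $\rho$-packings of $\{\Delta_h\le2(H+1+L)\rho\}$, under an additional assumption that makes $\Delta_h$ a $2L$-Lipschitz function. Under that assumption, the centers counted by $N_{h,i}$ for the basic rule form a $\rho_i$-packing of $\{\Delta_h\le(c_1+2)L\rho_i\}$. In a doubling space, rescaling $\rho$ by an absolute constant changes $c$ but not the exponent. So we may take $d$ to be the zooming dimension. Note that our threshold on $\Delta_h$ does not grow with $H$.

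The condition on $\Gamma_h$ can lower the exponent further. Let $\cS=\cA=[0,1]^m$ with the supremum metric. Fix the initial state, let $x_{h+1}=a_h$, and let the mean reward be $1-\|a-a^\circ\|_\infty$ for some $a^\circ\in\cA$. Then $\Delta_h(x,a)=\|a-a^\circ\|_\infty$ for every $x$. The zooming dimension is $m$, and the bounds of~\cite{CK20,SBY23} grow as $K^{(m+1)/(m+2)}$. Now let $\cT$ be the set of feasible trajectories. Then $\Gamma_1$ is finite only at the initial state, and $\Gamma_h(x,a)\ge\|x-a^\circ\|_\infty$ for $h\ge2$. Hence $N_{h,i}\le O(H)^m$ at all levels, and for fixed $H$ and $m$ our regret is $\tilde O(\sqrt K)$.

\subsection{Policy-Identification Guarantees}

Suppose that the initial states are drawn independently from one distribution. Let $\pi$ be chosen uniformly from $\pi^1,\dots,\pi^K$, and let $X$ be a fresh initial state. Then $\E[(V_1^\star-V_1^\pi)(X)]=\E[R(K)]/K$. Applying Theorem~\ref{thm:main} with $\delta=1/(2K)$ and solving for $K$ gives the following.

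\begin{corollary}
Fix $c,d,L,\kappa$ and let $\varepsilon\in(0,1]$. We have $\E[(V_1^\star-V_1^\pi)(X)]\le\varepsilon$ after $\tilde O(H^{d+3}/\varepsilon^{d+2})$ episodes of the basic rule. Under Assumption~\ref{as:dyn}, the same holds after $\tilde O(H^{d+2}/\varepsilon^{d+2}+H^{d+4}/\varepsilon^{d+1})$ episodes of the variance-reduced rule.
\end{corollary}

The regret bound of~\cite{SBY19} gives $\tilde O(H^{5(d+2)/2}/\varepsilon^{d+2})$ episodes for this task.

\subsection{Lower Bounds}

A lower bound of order $HK^{(d+1)/(d+2)}$ appears in~\cite{SBY23}. The next theorem adds the dependence on $L$, and it holds within the class covered by Theorem~\ref{thm:main}(b).

\begin{theorem}\label{thm:lower}
Let $d\ge1$ be an integer, $H\ge2$, $L\ge1$ and $K\ge\Lb(2L)^d$. Give $\cZ=\{0,1\}\times[0,1]^d$ the supremum metric. For every algorithm there is an MDP on $\cZ$, with known deterministic rewards and a fixed initial state, that satisfies Assumptions~\ref{as:space}--\ref{as:dyn} with $\kappa=1$ and on which
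\[
\E[R(K)]\ge\frac1{576}\,H\,\Lb^{\frac1{d+2}}L^{\frac d{d+2}}K^{\frac{d+1}{d+2}} .
\]
\end{theorem}

This space has $N_\rho\le2^{d+1}\rho^{-d}$, so $c^{1/(d+2)}\le2$. The lower bound therefore matches the first term of Theorem~\ref{thm:main}(b) up to logarithms, for any fixed $\kappa$. For $\kappa=1$ and $L\le H$, that term dominates once $LK\ge cH^{3(d+2)}$.

The tabular lower bound $\Omega(\sqrt{H^3SAK})$ of~\cite{JABJ18} might suggest that a factor $H^{3/2}$ is unavoidable here too. Theorem~\ref{thm:main}(a) shows that it is avoidable whenever $L$ is fixed and $d>0$.

\section{Proof Sketch}\label{sec:sketch}

We describe one phase. The full argument is in Appendix~\ref{app:upper}.

\emph{A surrogate for $Q^\star$.} The bonus in \eqref{eq:cone} is too small to guarantee $\bQ\ge Q^\star$. We compare the index instead with a function $\tQ$ that lies below $Q^\star$ by $O(\lambda\Lb H)$ (Lemma~\ref{lem:sur}). It is an increasing quadratic function of $Q^\star$, so it is Lipschitz and has the same optimal actions. Its one-step drift is at least a multiple of $\lambda$ times the one-step variance, and this cancels the variance term in Freedman's inequality. The expected drift over an episode is only $O(\lambda\Lb H)$.

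\emph{One update.} Let $E_h^k\ge0$ be the excess of $\bV_h^k$ over the surrogate value at $x_h^k$. Lemma~\ref{lem:update} bounds $E_h^k+\Delta_h(z_h^k)$ by $O(\eps_h^k)$, a drift term, and a weighted sum of earlier errors $E_{h+1}^l$. Under the basic rule, a single round has to average out the noise. Under the variance-reduced rule a whole block does so, which allows rounds that are about $H$ times shorter. The damping factor $1-1/(2H)$ absorbs the fluctuations of the reference error, and only a fraction $1/H$ of that error remains in the estimate.

\emph{Summing over the horizon.} An episode receives weight at most $1$ from the rounds of the cell that serves it. All its other uses, including training, add $O(1/H)$. Errors therefore grow by only a constant factor over $H$ steps. It follows that the total gap of the phase is at most a constant times its cost plus its budget (Lemma~\ref{lem:gap}).

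\emph{Bounding the cost.} We charge each step to the cell it trains, so a cell of any level is charged $O(H\beta)$. Steps outside the near-optimal sets cost a small fraction of the total gap, which can be moved to the other side of the inequality. Hence a phase cannot exhaust a budget much larger than the right side of \eqref{eq:inst} (Lemma~\ref{lem:cost}).

\section{Discussion and Extensions}\label{sec:disc}

Assumption~\ref{as:dyn} is used at one point of the proof. It ensures that the reference error has nearly the same expectation from every pair in a cell, so that old and recent samples can be compared. Without it, we rely on recent samples alone and the rounds must be $H$ times longer. This is the source of the factor $H^{1/(d+2)}$ in Theorem~\ref{thm:main}(a). We do not know whether that factor is necessary.

Our guarantees are statistical, and we have not optimized the constants or run experiments. The selection rule maximizes a minimum of cones over the actions, which can be more expensive than the tree lookup in~\cite{SBY19}. The basic rule stores one cone per active cell and a few running sums per visited cell. The variance-reduced rule must also keep the earlier indices that serve as references.

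\section{Conclusion}

With Lipschitz dynamics, the minimax regret in a metric space is linear in the horizon for fixed $L$ and large $K$, up to logarithms, and a model-free adaptive algorithm attains it. When only $Q^\star$ is Lipschitz, the exponent of $H$ lies between $1$ and $1+1/(d+2)$. Finding that exponent is the main question left open.

\appendix

\section{Proof Details}\label{app:upper}

\subsection{Required Lemmas}

We use one concentration inequality, a standard form of Freedman's~\cite{Fre75}.

\begin{lemma}\label{lem:fr}
Let $(X_t)$ be an adapted sequence. Let $\mu_t$ and $v_t$ be the mean and variance of $X_t$ given the past. Suppose that $|X_t-\mu_t|\le b$ and $0<\theta\le1/b$. With probability at least $1-2e^{-\iota}$, for all $n$,
\[
\Big|\sum_{t\le n}(X_t-\mu_t)\Big|\le\theta\sum_{t\le n}v_t+\frac\iota\theta .
\]
In particular, if $X_t\in[0,b]$ and $\eta\in(0,1]$, then with the same probability, for all $n$,
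\begin{equation}\label{eq:mult}
\Big|\sum_{t\le n}(X_t-\mu_t)\Big|\le\eta\sum_{t\le n}\mu_t+\frac{b\iota}\eta .
\end{equation}
\end{lemma}

\begin{proof}
Since $e^y\le1+y+y^2$ for $|y|\le1$, the process $\exp\big(\sum_{t\le n}[\pm\theta(X_t-\mu_t)-\theta^2v_t]\big)$ is a nonnegative supermartingale for either sign. Apply Ville's maximal inequality. For \eqref{eq:mult}, take $\theta=\eta/b$ and use $v_t\le b\mu_t$.
\end{proof}

Next we define the surrogate of a phase with parameter $\lambda\le1/(3H)$. Let $m_h=\inf_zQ_h^\star(z)$ and $m_{H+1}=0$. Put
\[
\phi_h(t)=t+\lambda(t-m_h)^2-3\lambda\Lb(H-h+1),\qquad
\tQ_h=\phi_h(Q_h^\star),\qquad\tV_h=\phi_h(V_h^\star).
\]
Then $\tV_{H+1}=0$. The \emph{drift} is $\psi_h=r_h+P_h\tV_{h+1}-\tQ_h$.

\begin{lemma}\label{lem:sur}
The surrogate has the following properties.
\begin{enumerate}
\item[(a)] $\tQ_h$ and $\tV_h$ are $2L$-Lipschitz with values in $[-H,H]$, and $\tV_h=\max_a\tQ_h(\cdot,a)$. Moreover $\tV_h(x)-\tQ_h(x,a)\ge\Delta_h(x,a)$.
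\item[(b)] Let $r$ and $x'$ be the reward and next state after playing $z$ at step $h$. Then $r+\tV_{h+1}(x')$ lies in an interval of length $3H$, and
\[
\frac\lambda5\Var\big(r+\tV_{h+1}(x')\big)\le\psi_h(z)\le2H .
\]
\item[(c)] For every policy and initial state, $\E\sum_{h=1}^H\psi_h(z_h)\le5\lambda\Lb H$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Both $Q_h^\star-m_h$ and $V_h^\star-m_h$ take values in $[0,\min\{L,H-h+1\}]$. On this range $1\le\phi_h'\le2$. Also $(t-m_h)^2\le\Lb(H-h+1)$ and $3\lambda\Lb H\le H$, so $t-H\le\phi_h(t)\le t$. All claims follow.

(b) By the Bellman equation,
\begin{equation}\label{eq:psi}
\psi_h=\lambda\big[P_h(V_{h+1}^\star-m_{h+1})^2-(Q_h^\star-m_h)^2+3\Lb\big].
\end{equation}
Hence $\psi_h\le\lambda(\Lb^2+3\Lb)\le2H$. For the lower bound, put
\[
t=Q_h^\star(z)-m_h,\qquad y=P_hV_{h+1}^\star(z)-m_{h+1}\ge0,\qquad v=\Var\big(V_{h+1}^\star(x')\big).
\]
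Rewards are nonnegative, so $m_h\ge m_{h+1}$, and therefore $t\le y+1$. If $t>y$, then $t^2-y^2\le t+y\le2\Lb$, and the same bound is trivial if $t\le y$. The first term in the brackets of \eqref{eq:psi} equals $v+y^2$. Thus $\psi_h(z)\ge\lambda(v+\Lb)\ge\lambda(v+1)$.

Since $\phi_{h+1}$ is $2$-Lipschitz on the relevant range and $r\in[0,1]$,
\[
\Var\big(r+\tV_{h+1}(x')\big)\le\big(\tfrac12+2\sqrt v\big)^2\le5(v+1).
\]
For the same reasons the variable lies in an interval of length $1+2\Lb\le3H$.

(c) Sum \eqref{eq:psi} along the trajectory and shift the index in the first term. The term for step $H+1$ vanishes, and the term added for step $1$ is nonnegative. So
\[
\E\sum_h\psi_h(z_h)\le\lambda\,\E\sum_h\big[(V_h^\star(x_h)-m_h)^2-(Q_h^\star(z_h)-m_h)^2\big]+3\lambda\Lb H .
\]
Each bracket is at most $2\Lb\Delta_h(z_h)$, and $\E\sum_h\Delta_h(z_h)\le H$ by \eqref{eq:gaps}.
\end{proof}

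For each episode $k$, using the surrogate of its phase, write
\[
\xi_h^k=r_h^k+\tV_{h+1}(x_{h+1}^k)-\tQ_h(z_h^k),\qquad
\psi_h^k=\psi_h(z_h^k),\qquad
E_h^k=(\bV_h^k-\tV_h)(x_h^k).
\]
For a given phase, let $C$, $G$ and $\Psi$ be the sums of $\eps_h^k$, $\Delta_h(z_h^k)$ and $\psi_h^k$ over all its episodes and steps. If $T$ is a block, let $F_T$ be its reference. If $T$ is round $t>2H$ of a cell, let $F_T$ be the reference of block $\lfloor t/H\rfloor$ of that cell. In both cases $F_T$ is determined when the first episode of $T$ begins.

\begin{lemma}\label{lem:event}
With probability at least $1-\delta$, the following hold in every phase, for every step $h$ and every complete round or block $T$ of a cell at that step.
\begin{enumerate}
\item[(a)] $-5\iota/\lambda\le\sum_{l\in T}\xi_h^l\le2\sum_{l\in T}\psi_h^l+5\iota/\lambda$.
\item[(b)] For $f_l=(\bV_{h+1}^l-\tV_{h+1})_+$, and also for $f_l=(F_T-\tV_{h+1})_+$ when $F_T$ is defined,
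\[
\Big|\sum_{l\in T}\big(f_l(x_{h+1}^l)-P_hf_l(z_h^l)\big)\Big|\le\frac1{4H}\sum_{l\in T}P_hf_l(z_h^l)+8H^2\iota .
\]
\item[(c)] $\Psi\le3W$, and the regret of the phase is at most $2G+W$.
\end{enumerate}
\end{lemma}

\begin{proof}
At step $h$, episode $k$ can open at most four sets $T$: a round and a block in each of two streams. Fix one of these $4HK$ possibilities and condition on the history up to the choice of $z_h^k$. This determines the cell, $\lambda$ and $F_T$. For $l\ge k$, the history up to the choice of $z_h^l$ determines both $f_l$ and whether $l\in T$. We may therefore apply Lemma~\ref{lem:fr} to variables multiplied by the indicator of $l\in T$.

The variable $\xi_h^l$ has conditional mean $\psi_h^l$. Taking $b=3H$ and $\theta=\lambda/5$, and using Lemma~\ref{lem:sur}(b), gives (a). Each $f_l$ takes values in $[0,2H]$, so \eqref{eq:mult} with $\eta=1/(4H)$ gives (b). These applications fail with total probability at most $24HKe^{-\iota}$.

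For (c), fix one of the $K$ episodes at which a phase can start, and condition on the past. Apply \eqref{eq:mult} with $\eta=1/2$ over the episodes of that phase, counting the initial state of each episode as part of its past. The sum $\sum_h\psi_h^k$ lies in $[0,2H^2]$ and has conditional mean at most $5\lambda\Lb H$. Since $\lambda\Lb HK\le W/4$ and $4H^2\iota\le W$,
\[
\Psi\le\tfrac{15}2\lambda\Lb HK+4H^2\iota\le3W .
\]
The sum $\sum_h\Delta_h(z_h^k)$ lies in $[0,H^2]$, and by \eqref{eq:gaps} its conditional mean is the regret of episode $k$. So the regret of the phase is at most $2G+4H^2\iota\le2G+W$. These applications fail with total probability at most $4Ke^{-\iota}$. Finally, $28HKe^{-\iota}=\delta$.
\end{proof}

From now on we work on this event and within one phase. For an update with sets $I$ and $J$, let $J^-$ be the block before $J$. It exists because updates begin after two blocks. Let $U=I$ for the basic rule and $U=J$ for the variance-reduced rule.

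\begin{lemma}\label{lem:update}
Throughout the phase, $\bQ_h^k\ge\tQ_h$ on $\cZ$, and hence $E_h^k\ge0$. After an update of a cell $B$ of level $i$ at step $h$, every $z\in B$ satisfies
\begin{equation}\label{eq:update}
(\bQ_h-\tQ_h)(z)\le40\eps_i+2\avg_U\psi_h^l+\avg_IE_{h+1}^l+\frac2H\avg_{J^-}E_{h+1}^l .
\end{equation}
\end{lemma}

\begin{proof}
We use induction on the episodes. Initially $\bQ_h=H\ge\tQ_h$. Consider an update at the end of episode $k$. By the induction hypothesis, $\bV_{h+1}^l\ge\tV_{h+1}$ for all episodes $l\le k$ of the phase, so the positive parts in Lemma~\ref{lem:event}(b) can be dropped. Write $\eps=\eps_i$ and $u=u_B$. It suffices to prove
\begin{equation}\label{eq:qhat}
-15\eps\le\hat q-\tQ_h(u)\le21\eps+2\avg_U\psi_h^l+\avg_IE_{h+1}^l+\frac2H\avg_{J^-}E_{h+1}^l .
\end{equation}
Indeed, $\tQ_h$ is $2L$-Lipschitz, so the left inequality shows that the cone in \eqref{eq:cone} lies above $\tQ_h$ everywhere. This continues the induction. For $z\in B$ we have $L\cD(z,u)\le\eps$, so the cone exceeds $\tQ_h(z)$ by at most $\hat q-\tQ_h(u)+19\eps$. This gives \eqref{eq:update}.

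Put
\[
Y=\avg_U\big[r_h^l+\tV_{h+1}(x_{h+1}^l)\big]-\tQ_h(u).
\]
All pairs $z_h^l$ in the stream of $B$ lie in $B$, so $|Y-\avg_U\xi_h^l|\le2\eps$. By \eqref{eq:params}, $|U|\eps\ge5\iota/\lambda$ under either rule. Lemma~\ref{lem:event}(a) then gives
\begin{equation}\label{eq:Y}
-3\eps\le Y\le3\eps+2\avg_U\psi_h^l .
\end{equation}

\emph{Basic rule.} Here $\hat q-\tQ_h(u)=Y+\avg_IE_{h+1}^l$. The errors are nonnegative, so \eqref{eq:Y} implies \eqref{eq:qhat}.

\emph{Variance-reduced rule.} Let $\eta=1/(4H)$, $f=F-\tV_{h+1}$, and $f_T=\avg_Tf(x_{h+1}^l)$. Rearranging \eqref{eq:vr} gives
\begin{equation}\label{eq:decomp}
\hat q-\tQ_h(u)=Y+\big[f_J-(1-2\eta)f_I\big]+(1-2\eta)\avg_IE_{h+1}^l .
\end{equation}
The function $f$ is $4L$-Lipschitz with values in $[0,2H]$. Let $\mu=P_hf(u)\ge0$. Assumption~\ref{as:dyn}, applied to $f/4$, shows that
\begin{equation}\label{eq:flat}
|P_hf(z)-\mu|\le4\kappa L\rho_i=4\eps\qquad\text{for all }z\in B .
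\end{equation}
Every complete round or block $T$ of $B$ has $|T|\eps\ge\beta\ge8H^2\iota$. Also $F_I=F_J=F$. For $T\in\{I,J\}$, Lemma~\ref{lem:event}(b) and \eqref{eq:flat} therefore give
\[
|f_T-\mu|\le4\eps+\eta(\mu+4\eps)+\eps\le\eta\mu+6\eps .
\]
Since $(1-\eta)-(1-2\eta)(1+\eta)\ge0$ and $(1+\eta)-(1-2\eta)(1-\eta)\le4\eta$, it follows that
\begin{equation}\label{eq:cv}
-12\eps\le f_J-(1-2\eta)f_I\le\frac\mu H+12\eps .
\end{equation}
It remains to bound $\mu$. The episodes $l\in J^-$ precede those of $J$, so $F\le\bV_{h+1}^l$ by monotonicity. Using \eqref{eq:flat} and then Lemma~\ref{lem:event}(b) on $J^-$,
\begin{align*}
\mu&\le4\eps+\avg_{J^-}P_h(\bV_{h+1}^l-\tV_{h+1})(z_h^l)\\
&\le4\eps+\frac{\avg_{J^-}E_{h+1}^l+\eps}{1-\eta}\le6\eps+2\avg_{J^-}E_{h+1}^l .
\end{align*}
Substituting this bound, \eqref{eq:Y} and \eqref{eq:cv} into \eqref{eq:decomp} proves \eqref{eq:qhat}.
\end{proof}

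The next lemma sums this estimate over the phase. Let $c_0=40e^5$, so that $c_1=8c_0$.

\begin{lemma}\label{lem:gap}
$G\le c_0(C+W/2)$.
\end{lemma}

\begin{proof}
Fix $h$. The selection rule and Lemma~\ref{lem:sur}(a) give
\[
E_h^k+\Delta_h(z_h^k)\le(\bQ_h^k-\tQ_h)(z_h^k).
\]
If no cell serves episode $k$ at this step, the right side is at most $2H=2\eps_h^k$. Otherwise $k$ belongs to round $t+1$ of its serving cell for some $t\ge2H$. We then bound the right side by \eqref{eq:update} for the update that followed round $t$. An update of a cell of level $i$ is used in this way by at most $s_i$ episodes.

Sum over $k$ and collect the coefficient of a fixed $E_{h+1}^l$. At step $h$, episode $l$ belongs to at most two streams, and it contributes in three ways.
\begin{itemize}
\item In the cell that serves it, $l$ belongs to $I$ for at most one update, and then $|I|=s_i$. This contributes at most $1$.
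\item In the cell that it trains, $l$ can belong to $I$ only for the first update, and then $|I|=Hs_i$. This contributes at most $1/H$.
\item In each of the two cells, the block containing $l$ is $J^-$ for at most $H$ updates. This contributes at most $Hs_i\cdot\frac2H\cdot\frac1{Hs_i}=\frac2H$ per cell.
\end{itemize}
The coefficient is thus at most $1+5/H$. Similarly, a block is $J$ for at most $H$ updates. So under either rule the averages over $U$ give $l$ total weight at most $1$ per cell, and the coefficient of $\psi_h^l$ is at most $4$. All errors and drifts are nonnegative, so
\[
\sum_kE_h^k+\sum_k\Delta_h(z_h^k)\le\Big(1+\frac5H\Big)\sum_kE_{h+1}^k+40\sum_k\eps_h^k+4\sum_k\psi_h^k .
\]
Multiply by $(1+5/H)^{h-1}\in[1,e^5]$ and sum over $h$. The errors telescope, with $E_1^k\ge0$ and $E_{H+1}^k=0$. Hence $G\le e^5(40C+4\Psi)$, and $\Psi\le3W$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:cost}
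If $C>W$, then for every $j\ge0$,
\[
W\le W_j:=4HK\eps_j+\sqrt{640\,\chi\Lb HK\iota M_j}+736\,\frac{H^3\iota M_j}\chi .
\]
\end{lemma}

\begin{proof}
Every step $(k,h)$ trains exactly one cell. If that cell has level $i$, the step costs $\eps_{i-1}=2\eps_i$. We divide the steps into three classes.
\begin{itemize}
\item Suppose $i>j$. These steps cost at most $HK\eps_j$ in total.
\item Suppose $i\le j$ and $z_h^k\in Z_h(\eps_i)$. The trained cell is then counted by $N_{h,i}$. Since $\beta\ge H\ge\eps_i$, it is trained at most $2Hs_i\le4H\beta/\eps_i$ times. These steps cost at most $8H\beta M_j$ in total.
\item Suppose $i\le j$ and $z_h^k\notin Z_h(\eps_i)$. The trajectory of episode $k$ belongs to $\cT$, so
\[
c_1\eps_i\le\Delta_h(z_h^k)+\frac1H\sum_{h'=1}^H\Delta_{h'}(z_{h'}^k).
\]
These steps cost at most $4G/c_1$ in total. By Lemma~\ref{lem:gap}, this is at most $C/2+W/4$.
\end{itemize}
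Hence $C\le2HK\eps_j+16H\beta M_j+W/2$. If $C>W$, this gives $W\le4HK\eps_j+32H\beta M_j$. By \eqref{eq:params} we have $1/\lambda\le4\Lb HK/W+3H$. Since $\chi\le H$,
\[
H\beta=\frac{5\chi\iota}\lambda+\frac{8H^3\iota}\chi\le\frac{20\chi\Lb HK\iota}W+\frac{23H^3\iota}\chi .
\]
Finally, $W\le a+b/W$ with $a,b\ge0$ implies $W\le a+\sqrt b$.
\end{proof}

\subsection{Regret Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:inst}]
One episode costs at most $H^2$, so every phase has $C\le W+H^2\le2W$. By Lemmas~\ref{lem:event}(c) and~\ref{lem:gap}, its regret is at most $(5c_0+1)W$.

Fix $j\ge0$. The first budget is $4H^2\iota\le W_j$. By Lemma~\ref{lem:cost}, a budget is doubled only if it is at most $W_j$. The budgets therefore sum to at most $4W_j$, and $R(K)\le4(5c_0+1)W_j$. This proves \eqref{eq:inst}.

Now suppose that $N_{h,i}\le c\max\{1,\rho_i^{-d}\}$, and put
\[
\rho=\max\bigg\{\Big(\frac{c\chi\Lb}{(\kappa L)^2K}\Big)^{\frac1{d+2}},\ \Big(\frac{cH^3}{\chi\kappa LK}\Big)^{\frac1{d+1}}\bigg\}.
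\]
Both bounds of Theorem~\ref{thm:main} are equivalent to $R(K)\lesssim\iota^2HK\kappa L\rho$. If $\kappa L\rho\ge1$, this follows from $R(K)\le HK$. Otherwise $\rho<\min\{1,\rho_0\}$, and we take the largest $j$ with $\rho_j\ge\rho$. Then $\eps_j<2\kappa L\rho$. Since $\rho\ge1/(\kappa LK)$, we also have $2^j\le HK$, and so
\[
M_j\le(1+j)\,cH\rho^{-d}\lesssim\iota\,cH\rho^{-d}.
\]
The two terms in the definition of $\rho$ give, respectively,
\[
\sqrt{c\chi\Lb H^2K\rho^{-d}}\le HK\kappa L\rho
\qquad\text{and}\qquad
\frac{cH^4\rho^{-d}}\chi\le HK\kappa L\rho .
\]
Substituting into \eqref{eq:inst} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The centers of level $i$ form a $\rho_i$-packing. There are at most $c\rho_i^{-d}$ of them if $\rho_i\le1$, and exactly one if $\rho_i>1$. Apply Theorem~\ref{thm:inst} with $\cT=\cZ^H$.
\end{proof}

\section{Lower Bound Proof}

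The construction places a Lipschitz bump, as in~\cite{KSU19}, in the transitions of a slowly mixing two-state chain, as in~\cite{JOA10,JABJ18}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put
\[
p=\frac1\Lb,\qquad n=\Big\lceil(6L^2K/\Lb)^{\frac1{d+2}}\Big\rceil,\qquad\theta=\frac L{2n}.
\]
The assumption on $K$ gives $n\ge2L$, so $\theta\le1/4$. Divide $[0,1]^d$ into $n^d$ cubes of side $1/n$. For each $h$, choose the center $u_h$ of one cube, uniformly and independently. Let $f_h(a)=(\theta-L\|a-u_h\|_\infty)_+$, which vanishes outside the interior of that cube. Every episode starts in state $0$, and
\[
r_h(x,a)=\frac x2,\qquad P_h(1\mid x,a)=(1-p)x+p\Big(\frac12+f_h(a)\Big).
\]

\emph{The assumptions hold.} Let $b_h=V_h^\star(1)-V_h^\star(0)$. The Bellman equations give $b_{H+1}=0$, $b_h=\frac12+(1-p)b_{h+1}$, and
\[
Q_h^\star(x,a)=V_{h+1}^\star(0)+\tfrac12pb_{h+1}+b_hx+pb_{h+1}f_h(a).
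\]
Thus $0\le b_h\le1/(2p)$, and $Q_h^\star$ has Lipschitz constant at most $\Lb/2+L/2\le L$.

Next let $g:\{0,1\}\to[0,H]$ be $L$-Lipschitz, so that $|g(1)-g(0)|\le\Lb$. Two pairs with different states are at distance $1$, and their values of $P_hg$ differ by at most $\Lb\le L$. For two pairs with the same state, the difference is at most $\Lb\,pL\|a-a'\|_\infty=L\|a-a'\|_\infty$. So Assumption~\ref{as:dyn} holds with $\kappa=1$.

\emph{Gaps.} For $h\le H/2$, the inequality $p\ge1/H$ gives
\[
pb_{h+1}=\frac{1-(1-p)^{H-h}}2\ge\frac{1-e^{-1/2}}2\ge\frac16 .
\]
At such a step, every action outside the interior of the chosen cube has gap at least $\theta/6$.

\emph{Information.} Fix $h\le H/2$ and the centers at all other steps. Let $\E_u$ denote expectation when $u_h=u$, and let $\E_0$ denote expectation when $f_h$ is replaced by $0$. Let $T_u$ count the episodes in which $a_h^k$ lies in the interior of the cube centered at $u$. The two models differ only in those transitions. By convexity of relative entropy, each such transition contributes at most
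\[
p\,\mathrm{KL}\Big(\mathrm{Ber}\big(\tfrac12\big)\,\Big\|\,\mathrm{Ber}\big(\tfrac12+f_h(a)\big)\Big)\le-\frac p2\log(1-4\theta^2)\le3p\theta^2 .
\]
The chain rule and Pinsker's inequality give
\[
\E_uT_u\le\E_0T_u+K\sqrt{\tfrac32\,p\theta^2\,\E_0T_u}.
\]
We have $\sum_uT_u\le K$ and $n^d\ge2$. The choice of $n$ also gives $p\theta^2K/n^d\le1/24$. Averaging over $u$ and using Jensen's inequality,
\[
\frac1{n^d}\sum_u\E_uT_u\le\frac K{n^d}+\frac K4\le\frac{3K}4 .
\]

\emph{Conclusion.} There are at least $H/3$ steps with $h\le H/2$. By \eqref{eq:gaps}, the expected regret, averaged over the centers, is at least $\frac H3\cdot\frac K4\cdot\frac\theta6=HK\theta/72$. Since $n\le4(L^2K/\Lb)^{1/(d+2)}$,
\[
\theta\ge\frac18\,\Lb^{\frac1{d+2}}L^{\frac d{d+2}}K^{-\frac1{d+2}} .
\]
Some choice of the centers therefore attains the stated bound.
\end{proof}

\end{document}
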